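# Cycling to Avoid Holding Costs in Continuous-Time Service Network Design: PSPACE-Completeness, a Three-Commodity Threshold, and Inapproximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuous-time service network design problem with holding costs (CTSNDP-HC) of Shu, Xu and Baldacci, a shipment may revisit terminals, and it will do so when travelling is cheaper than being stored. We ask whether good plans of this kind always have short descriptions. With data encoded in binary, they do not unless NP = PSPACE. The problem is NP-complete for at most two commodities and PSPACE-complete for three, even if all commodities face the same cost rates and storage is only slightly dearer than transit. With an unbounded number of commodities and commodity-dependent flow costs, it is PSPACE-hard to approximate within any constant factor, even with unit travel times. Hence, unless NP = PSPACE, no mixed-integer program that can be built in polynomial time approximates the optimum within a constant factor. These results charge holding costs up to each deadline. If storage at the destination is free, PSPACE-hardness remains for four commodities and, with unboundedly many commodities, for every approximation factor below two.

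*Key words:* service network design; holding costs; computational complexity; dynamic discretization discovery

## 1. Introduction

A consolidation carrier saves money by sending shipments on the same vehicle, so shipments must wait for one another. Boland et al. (2017) formulated the resulting problem in continuous time with free waiting (CTSNDP) and solved it by dynamic discretization discovery (DDD). Shu et al. (2023) added holding costs. Two features of their model lead to this paper. They observe that holding freight in transit tends to be cheaper than holding it in storage, and they explicitly admit non-elementary paths.

### 1.1. Cycling instead of holding

Take one shipment of unit size from $o$ to $d$ with time window $[0,2M+2]$, and the arcs $(o,a)$, $(a,b)$, $(b,a)$ and $(a,d)$. Let all travel times, fixed costs and flow costs be 1, and let storage cost 3 per time unit everywhere. Moving costs 2 per time unit, so the unique optimal path goes around the cycle $a,b,a$ exactly $M$ times. Its length is exponential in the input size.

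This path is still easy to describe, since it suffices to say "$M$ laps". But several shipments may cycle at once, joining and separating to share vehicles. Can their plans always be compressed, at least approximately?

### 1.2. Compact versus time-indexed models

The question decides which models the problem admits. Without holding costs, elementary paths suffice and the problem is in NP, so it has mixed-integer programming (MIP) formulations of polynomial size. With holding costs, the complete time-indexed model of Shu et al. (2023) grows with the horizon. Their DDD algorithm searches for a much smaller relaxation that closes the gap to 1%. It is natural to ask whether some small model, time-indexed or not, always does so.

### 1.3. Contributions of this paper

All data are encoded in binary, and paths may repeat nodes.

- The CTSNDP-HC is in PSPACE. It is in NP if each commodity has one storage rate that does not exceed its transit rates (Proposition 1).
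- With at most two commodities it is NP-complete, although optimal paths may be exponentially long (Theorem 1).
- With three commodities it is PSPACE-complete, even with one storage rate that exceeds one transit rate by an arbitrarily small factor (Theorem 2).
- With unboundedly many commodities and commodity-dependent flow costs, it is PSPACE-hard to approximate within every constant factor (Theorem 3).
- Under standard complexity assumptions, this excludes compact MIP models, and polynomial-size discretizations that certify a fixed tolerance (Corollary 1).

Corollary 2 treats free storage at the destination. We review earlier work in §2 and give upper bounds in §3. The two reductions are in §4 and §5, and §6 concludes. Proofs are collected in the e-companion that follows the references.

## 2. Related works

### 2.1. Exact methods

The DDD method of Boland et al. (2017) was improved by Marshall et al. (2021) and adapted to hard storage limits by Van Dyk and Könemann (2023). Helber et al. (2026) study the NP-hard subproblem of refining a discretization optimally. Hewitt and Lehuédé (2023) give formulations without time expansion. To our knowledge, the strongest hardness result stated for the CTSNDP-HC is the strong NP-hardness of network design, recalled by Shu et al. (2023).

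### 2.2. Hardness over long horizons

Orlin (1985) showed that periodic versions of many NP-complete problems are PSPACE-complete, and Fotakis et al. (2026) recently proved PSPACE-completeness of pinwheel scheduling. Such hardness need not survive approximation. Marathe et al. (1998) give efficient approximation algorithms for many PSPACE-hard periodically specified problems.

Our three-commodity reduction starts from a theorem of Fearnley and Jurdziński (2015). It stores a counter as a time difference, as Haase et al. (2012) do for timed automata.

Our inapproximability proof starts from the debate theorem of Condon et al. (1997) and uses the assignment testers of Dinur (2007). Counting with cycles of prime lengths goes back to Stockmeyer and Meyer (1973). The entropy argument follows the style of Raz (1998), with blank coordinates as in Feige and Kilian (2000) and Bavarian et al. (2017). We do not invoke a parallel repetition theorem, because our decoded assignment must respect the order in which random bits are revealed.

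## 3. The model and upper bounds on its complexity

### 3.1. Feasible solutions and their cost

We use the model of Shu et al. (2023, §3.1). Each arc $(i,j)$ of a directed network has a positive integer travel time $\tau_{ij}$, a positive integer vehicle capacity $u_{ij}$ and a fixed cost $f_{ij}>0$. Each commodity $k\in\mathcal K$ has:

- an origin $o^k$, a destination $d^k$ and a positive integer demand $q^k$;
- a time window $[e^k,l^k]$ with nonnegative integer endpoints;
- flow costs $c^k_{ij}>0$ and holding rates $h^k_i\ge0$.

Costs are rational. Each window is long enough for a quickest path.

A solution gives each commodity a walk from $o^k$ to $d^k$, with departure times that respect the travel times and the window. Whenever $k$ is not on an arc during $[e^k,l^k]$, it is held at its current node. A *dispatch* is an arc together with a time at which some commodity enters it. Its *load* is the total demand entering at that time. The cost of a solution is the sum of:

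- $f_{ij}\lceil \text{load}/u_{ij}\rceil$ for each dispatch;
- $c^k_{ij}q^k$ for each traversal of $(i,j)$ by $k$;
- $h^k_iq^k$ for each time unit that $k$ is held at $i$.

Write OPT for the minimum cost. The decision problem asks whether $\mathrm{OPT}\le Z$ for a given $Z$. By Proposition 1 of Shu et al. (2023), some optimal solution has integer departure times, and we consider only such solutions.

### 3.2. Membership in PSPACE and in NP

**Proposition 1.** *The decision problem is in PSPACE. It is in NP on instances where $h_i^k=h^k$ for all nodes $i$ and $c^k_{ij}\ge h^k\tau_{ij}$ for all arcs and commodities.*

*Proof.* See §EC.1.1. □

**Theorem 1.** *With at most two commodities, the decision problem is NP-complete.*

*Proof.* See §EC.1.2. □

When two commodities share a dispatch, their common node describes the whole system. The pieces of a plan between shared dispatches can therefore be exchanged and repeated. A third commodity may be partway along an arc at that moment, and its remaining travel time can store a large number.

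## 4. PSPACE-completeness for three commodities

### 4.1. Bounded one-counter automata

A bounded one-counter automaton has a set $L$ of locations, a bound $b\ge1$ written in binary, and transitions $(\ell,p,\ell')$ with integer $|p|\le b$. Such a transition leads from $(\ell,x)$ to $(\ell',x+p)$ provided that $0\le x+p\le b$. Deciding whether $(\ell_f,0)$ is reachable from $(\ell_0,0)$ is PSPACE-complete (Fearnley and Jurdziński 2015, Corollary 10).

Their automata also allow guards and an arbitrary target value. A guard $g_1\le x\le g_2$ is simulated by the successive updates $-g_1,\ g_1,\ b-g_2,\ g_2-b$, and one more transition brings the target value to zero.

We may assume that $(\ell_f,0,\ell_f)$ is a transition. The target is then reachable if and only if it is reachable in exactly $R=|L|(b+1)$ steps.

### 4.2. Forcing consolidations with full vehicles

Fix an integer $\lambda\ge1$. Take three commodities with demands $4,6,7$, common origin $o$, common destination $d$ and common window $[0,T]$. Set

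$$f_{ij}=u_{ij}\tau_{ij},\qquad c^k_{ij}=\lambda\tau_{ij},\qquad h^k_i=\lambda+2. \tag{1}$$

Each arc is assigned a nonempty *crew*, a subset of $\{1,2,3\}$, and its capacity is the total demand of its crew. A solution is *tight* if no commodity is ever held and every dispatch carries exactly the crew of its arc.

**Lemma 1.** *A solution costs at most $17(\lambda+1)T$ if and only if it is tight.*

*Proof.* See §EC.1.3. □

### 4.3. The network

Let $m=\lfloor\log_2b\rfloor+1$, $\Pi=2b+2m+2$, $S_j=1+j\Pi$ and $T=S_R+1$.

The $m$ numbers $1,2,\dots,2^{m-2},\ b-2^{m-1}+1$ have exactly the subset sums $0,\dots,b$. A *delay chain* has one stage for each such number $a$, consisting of two parallel arcs with travel times $1$ and $1+a$. Its possible durations are the integers in $[m,m+b]$.

For each location $\ell$, create nodes $v_\ell,w_\ell,y_\ell,z_\ell$. Table 1 lists the arcs. Parallel arcs can be removed by doubling all times and splitting every arc into two equal halves with the same crew.

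**Table 1. Arcs of the three-commodity network**

| Arc | Crew | Travel time |
|---|---|---|
| $o\to v_{\ell_0}$ | 1, 2 | $1$ |
| $v_\ell\to w_{\ell'}$, for each transition $(\ell,p,\ell')$ | 1, 2 | $b+1+p$ |
| $w_\ell\to v_\ell$ | 2 | $b+2m+1$ |
| delay chain from $w_\ell$ to $y_\ell$ | 1 | $m$ to $m+b$ |
| $y_\ell\to z_\ell$ | 1, 3 | $1$ |
| delay chain from $z_\ell$ to $v_\ell$ | 1 | $m$ to $m+b$ |
| $o\to y_\ell$, for all $\ell$ | 3 | $2b+m+2$ |
| $z_\ell\to y_{\ell'}$, for all $\ell,\ell'$ | 3 | $\Pi-1$ |
| $v_{\ell_f}\to d$ | 1, 2 | $1$ |
| $z_{\ell_f}\to d$ | 3 | $m+1$ |

Commodity 3 is a clock of period $\Pi$. The lag of commodity 2 behind this clock is the counter. Commodity 1 shuttles between the other two, which it can do only while the counter lies in $[0,b]$.

**Theorem 2.** *For every fixed integer $\lambda\ge1$, the decision problem is PSPACE-complete for three commodities with demands $4,6,7$, a common origin, destination and time window, and the costs (1).*

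*Proof.* See §EC.1.4. □

In (1), the storage rate is $1+2/\lambda$ times the transit rate $c^k_{ij}/\tau_{ij}$. Thus, unless NP = PSPACE, neither the constant 1 in the rate condition of Proposition 1 nor the number 2 in Theorem 1 can be increased.

## 5. PSPACE-hardness of approximation

The reduction of §4 gives no useful gap, because one faulty step in an exponentially long run adds almost nothing to its cost. We now let time enumerate all outcomes of a stochastic game, so that cheating has to be paid for in a constant fraction of the rounds.

### 5.1. Two known results

Let $\Phi$ be a list of Boolean constraints on bits $x_1,r_1,\dots,x_n,r_n$. A *policy* sets each $x_i$ as a function of $r_1,\dots,r_{i-1}$. There are absolute constants $\kappa\ge1$ and $\delta,\rho>0$ for which the following hold.

**Fact 1** (Condon et al. 1997). *For lists $\Phi$ whose constraints each involve at most $\kappa$ bits, it is PSPACE-hard to distinguish two cases.*

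- *YES: some policy satisfies all constraints for every $r$.*
- *NO: under every policy, the expected fraction of violated constraints is at least $\delta$ when $r$ is uniform.*

This is their characterization of PSPACE by debates against a random opponent. It has one constraint per coin sequence of the verifier, and unused bits are inserted to make the players alternate.

**Fact 2** (Dinur 2007, Corollary 9.3, with labels written in binary). *A polynomial-time algorithm turns a satisfiable Boolean circuit with inputs $z$ into a list of constraints, each on at most $\kappa$ bits among $z$ and auxiliary bits $y$, with two properties.*

- *If $z$ is accepted, some $y$ satisfies all constraints.*
- *For all $z$ and $y$, the violated fraction is at least $\rho$ times the relative Hamming distance from $z$ to the set of accepted inputs.*

Fix an integer $\gamma\ge1$ and an integer $g$ that will depend only on $\gamma$. By adding unused bits, assume that $n\ge|\Phi|$ and that $n$ is large.

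### 5.2. Reading random bits from small clocks

Put $N=gn$, $B=2^n$ and $R=B^N$. There are $R$ *rounds* $s=0,\dots,R-1$. Let $s_1,\dots,s_N$ be the base-$B$ digits of $s$, most significant first, and define $r_\ell(s)=s_\ell\bmod2$. Take $g$ copies of $\Phi$, where copy $j$ uses $x_\ell$ and $r_\ell(s)$ for $(j-1)n<\ell\le jn$.

A commodity's node can record $s$ only modulo a small number. We therefore verify the bits $r_\ell(s)$ indirectly.

Let $\nu=\log_2R$, and let $p_1,\dots,p_{2\nu}$ be the first $2\nu$ primes. Write each residue $s\bmod p_i$ as a binary vector of length $\lfloor\log_2p_{2\nu}\rfloor+1$, and list its inner products modulo 2 with all binary vectors of that length. Concatenating these $2\nu$ blocks gives a word $E(s)$ of polynomial length.

For each constraint $\varphi$ of copy $j$ and each assignment $\alpha$ to its $x$-variables, build a circuit that accepts exactly:

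- the all-ones word;
- the words $E(s)$, $0\le s<R$, for which $\varphi(\alpha,r(s))$ holds.

The circuit has polynomial size, since it can recover $s$ by Chinese remaindering and then re-encode it. Apply Fact 2 to each circuit, using fresh auxiliary bits.

For every resulting constraint $\psi$, the triple $\chi=(\varphi,\alpha,\psi)$ is a *check* of copy $j$. An assignment $(x,y)$ *passes $\chi$ in round $s$* if $x$ disagrees with $\alpha$ or $\psi$ holds on $(E(s),y)$. The variables of $\chi$ are the $x$-variables of $\varphi$ and the auxiliary bits of $\psi$. Pad them with fresh auxiliary bits to exactly $Q=2\kappa$ variables.

A check depends on $s$ only through its residues modulo at most $\kappa$ of the primes. Let $\pi_j$ be the distribution on checks of copy $j$ that draws $\varphi$, then $\alpha$, then $\psi$, each uniformly.

**Lemma 2.** *Fix a round $s$, a copy $j$ and values $x$. If $(x,r(s))$ satisfies all constraints of the copy, then for some $y$ all checks of the copy pass. If it violates a fraction $\theta$ of them, then for every $y$ a check drawn from $\pi_j$ fails with probability at least $\delta_0\theta$, where $\delta_0=2^{-\kappa}\rho/4$.*

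*Proof.* See §EC.1.5. □

### 5.3. Commodities, meetings and the network

**Commodities.** There is one commodity $k=(\chi_1,\dots,\chi_g)$ for each choice of one check per copy. Let $M_k$ be the product of the primes that its checks use. A *state* of $k$ is an assignment to its $gQ$ variables together with a residue modulo $M_k$. A state is *valid* if its assignment passes all $g$ checks in rounds with that residue.

**Meetings.** Define a random pair $(k,V)$ as follows, independently for each $j$. Draw $\chi_j$ from $\pi_j$. With probability $1/2$ let $V_j$ be the blank symbol $\bot$, and otherwise let it be a uniformly chosen variable of $\chi_j$.

Now draw $V$ from its marginal distribution, and draw $k^1,\dots,k^g$ independently from the distribution of $k$ given $V$. Each possible outcome $\mu=(V,k^1,\dots,k^g)$ is a *meeting*. Its *members* are $k^1,\dots,k^g$, and its weight $\omega_\mu$ is its probability. A *profile* of $\mu$ gives each member a state, such that all members agree on every variable $V_j\ne\bot$. Number the meetings $1,\dots,J$.

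**Arcs.** Create nodes $o$ and $d$, and a node $(k,\sigma,i)$ for each commodity $k$, state $\sigma$ and $0\le i\le J$. The following arcs are *permitted* for $k$.

(a) The arc from $o$ to $(k,\sigma,0)$ for each valid $\sigma$ with residue 0, and the arc from $(k,\sigma,J)$ to $d$ for each $\sigma$.

(b) If $k$ is not a member of meeting $i$, a new path of three arcs from $(k,\sigma,i-1)$ to $(k,\sigma,i)$ for each $\sigma$.

(c) Each profile of meeting $i$ has its own *truck arc* on two new nodes, permitted for all members. If the profile gives state $\sigma$ to $k$, there is an arc from $(k,\sigma,i-1)$ to the tail of the truck arc, and an arc from its head to $(k,\sigma,i)$. These two arcs are permitted only for $k$.

(d) The arc from $(k,\sigma,J)$ to $(k,\sigma',0)$ whenever $\sigma'$ is valid and its residue exceeds that of $\sigma$ by 1 modulo $M_k$.

Having one truck arc per profile ensures that a commodity leaves a shared arc in the state in which it entered. To guarantee feasibility, add an arc $(o,d)$ permitted for no commodity.

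**Data.** All travel times and demands are 1, and all capacities are $|\mathcal K|$. Every commodity goes from $o$ to $d$ within $[0,T]$, where $T=1+R(3J+1)$. Put

$$\Gamma=3\gamma,\qquad P=\Gamma R+1,\qquad \varepsilon_0=\frac{R}{2|\mathcal K|T},\qquad \beta_\ell=\frac{B^{N-\ell+1}}{gQ|\mathcal K|}.$$

- Every holding rate is $P$.
- Every fixed cost is $\varepsilon_0$, increased by $\omega_\mu$ on the truck arcs of meeting $\mu$.
- The flow cost of $k$ is $P$ on arcs not permitted for $k$, and $\varepsilon_0$ on permitted arcs.
- On an arc of type (d), the flow cost of $k$ also includes a *switching cost* $\beta_\ell$ for each $x_\ell$ on which $\sigma$ and $\sigma'$ differ.

Since $g$ is constant, there are polynomially many commodities, states, meetings and profiles. All numbers have polynomial encoding length, and the instance can be built in polynomial time.

### 5.4. The gap and its consequences

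**Lemma 3.** *If $\Phi$ is a YES instance, then $\mathrm{OPT}\le3R$.*

*Proof.* See §EC.1.6. □

**Lemma 4.** *There is a $g$, depending only on $\gamma$, such that for all sufficiently large $n$, if $\Phi$ is a NO instance then $\mathrm{OPT}>3\gamma R$.*

*Proof.* See §EC.1.7. □

Fact 1 and these two lemmas give the following result.

**Theorem 3.** *For every constant $\gamma\ge1$, it is PSPACE-hard to distinguish $\mathrm{OPT}\le Z$ from $\mathrm{OPT}>\gamma Z$. This holds with unit travel times and demands, capacities that never bind, one holding rate, and a common origin, destination and time window. The number of commodities is unbounded, and flow costs depend on the commodity.*

**Corollary 1.** *Fix $\gamma\ge1$.*

*(i) Unless NP = PSPACE, no polynomial-time algorithm maps every instance to a MIP whose optimal value lies in $[\mathrm{OPT}/\gamma,\mathrm{OPT}]$.*

*(ii) Suppose a polynomial-time algorithm maps every instance and every string $\mathcal T$ to a MIP of optimal value at most OPT. Unless $\Sigma_2^p=\mathrm{PSPACE}$, there is no polynomial bound such that every instance has a $\mathcal T$ of at most that length giving a value of at least $\mathrm{OPT}/\gamma$.*

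*For $\gamma=1$, both statements hold already for three commodities.*

*Proof.* See §EC.1.8. □

In part (ii), $\mathcal T$ can be a list of time points. So, under that assumption, any DDD algorithm with valid MIP relaxations needs superpolynomially many time points on some instances to certify a fixed relative gap below 100%. This is true whatever its refinement strategy.

The experiments of Shu et al. (2023) set $h^k_{d^k}=0$. Much of the hardness survives this convention.

**Corollary 2.** *On instances with $h^k_{d^k}=0$ for all $k$, the decision problem is PSPACE-complete for four commodities. With unboundedly many commodities, OPT is PSPACE-hard to approximate within any constant factor below 2.*

*Proof.* See §EC.1.9. □

## 6. Conclusions

Holding costs and non-elementary paths together take continuous-time service network design from NP to PSPACE-completeness. The change occurs at three commodities. For unboundedly many commodities it persists under every constant approximation factor.

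These are worst-case results that rely on exponentially long horizons, and they do not conflict with the good performance of DDD on benchmarks. Bounding the number of arcs per path by a polynomial restores membership in NP, so such a bound is a substantive modeling decision.

We leave two questions open. Do near-optimal plans have short certificates when the number of commodities is fixed? And is two the true threshold for PSPACE-hardness of approximation when storage at the destination is free?

---

# E-companion

## EC.1. Proofs of statements

### EC.1.1. Proof of Proposition 1

A nondeterministic algorithm steps through the integer times. It stores the current time and the cost so far. For each commodity, it also stores the node it occupies or is heading to, and its arrival time there. At each step it guesses which available commodities depart on which arcs, and it adds the resulting costs. It accepts if every $k$ is at $d^k$ at time $l^k$ and the total is at most $Z$. This uses polynomial space, so Savitch's theorem gives membership in PSPACE.

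Under the stated condition, every time unit costs commodity $k$ at least $h^kq^k$ in holding or flow cost. If $k$ visits a node twice, replace the part between the visits by holding at that node. No load increases, so the total cost does not increase. Hence some optimal solution has elementary paths and integer times, and it is a certificate of polynomial size. □

### EC.1.2. Proof of Theorem 1

With one commodity and no holding costs, the problem is the weight-constrained shortest path problem, which is NP-hard (Garey and Johnson 1979, ND30). It remains to prove membership in NP.

Scale the costs to integers. Represent holding at $i$ by a loop of duration 1, with *solo price* $h_i^kq^k$ for commodity $k$. An arc has solo price $f_{ij}\lceil q^k/u_{ij}\rceil+c_{ij}^kq^k$. Its *joint price* is

$$f_{ij}\lceil(q^1+q^2)/u_{ij}\rceil+c^1_{ij}q^1+c^2_{ij}q^2,$$

which is at most the sum of the two solo prices.

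By Euler's theorem, a nonnegative integer vector is the vector of arc multiplicities of an $i$–$j$ walk exactly when it satisfies flow conservation for such a walk and its support, together with $i$, is weakly connected. Duration and price are linear in this vector. So a single walk has a polynomial certificate, which settles the case of one commodity.

For two commodities, a *leg* from $i$ to $j$ is one of the following:

- an arc $(i,j)$ at its joint price;
- a pair of $i$–$j$ walks of equal positive duration, one per commodity, at their solo prices.

A *plan* is one of the following:

- two separate walks that fill the two time windows;
- two initial walks ending at a common node and time, then a sequence of legs, then two final walks reaching $d^k$ at time $l^k$.

Walks outside legs are charged solo prices. The price of a plan is at least the cost of the solution it describes. Conversely, cutting a solution at the start and end of each shared dispatch gives a plan whose price equals its cost. So OPT is the minimum price of a plan.

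We use the following theorem of Eisenbrand and Shmonin (2006). If a vector is a nonnegative integer combination of vectors in $\mathbb Z^D$ with entries at most $M$ in absolute value, then it is such a combination of at most $2D\log_2(4DM)$ of them.

Take an optimal plan and an ordered pair of nodes $(i,j)$. Apply the theorem to the sum of the vectors $(1,\text{duration},\text{price})$ over the plan's legs from $i$ to $j$. Here $\log M$ is polynomial in the input size. We obtain a multiset with the same number of $i$–$j$ legs, the same total duration and the same total price, but with only polynomially many distinct legs. Substitute these legs into the positions of the old ones, for every pair $(i,j)$. The result is again an optimal plan.

Its certificate lists the initial and final walks, the distinct legs, and their multiplicities in binary. The verifier checks Euler's conditions for each walk and for the multigraph of legs. It then checks the durations and the total price. □

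### EC.1.3. Proof of Lemma 1

Let $W_k$ be the total holding time of $k$. Summed over all dispatches, $\tau\cdot\text{load}$ equals $\sum_kq^k(T-W_k)$. By (1), the cost of a solution is therefore

$$17(\lambda+1)T+\sum_{\text{dispatches}}\tau\Big(u\Big\lceil\frac{\text{load}}{u}\Big\rceil-\text{load}\Big)+\sum_kq^kW_k .$$

Both sums are nonnegative. They vanish exactly when nothing is held and every load is a multiple of its arc's capacity.

The nonempty subsets of commodities have total demands $4,6,7,10,11,13,17$. These numbers are distinct, and none divides another. So a load is a multiple of the capacity exactly when the dispatch carries the crew. □

### EC.1.4. Proof of Theorem 2

Membership follows from Proposition 1. The instance is feasible, because the path $o,y_{\ell_f},z_{\ell_f},d$ has duration $\Pi+2\le T$. By Lemma 1, it suffices to show that a tight solution exists if and only if $(\ell_f,0)$ is reachable.

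**From a run to a tight solution.** Let $(\ell_j,x_j)$, $j=0,\dots,R$, be a run from $(\ell_0,0)$ to $(\ell_f,0)$. Route commodity 3 through $y_{\ell_1},z_{\ell_1},\dots,y_{\ell_R},z_{\ell_R},d$. It is at $y_{\ell_{j+1}}$ at time $S_j+2b+m+1$, and it reaches $d$ at time $T$.

Suppose commodities 1 and 2 are at $v_{\ell_j}$ at time $S_j+x_j$, as they are for $j=0$. They take the arc of the next transition and reach $w_{\ell_{j+1}}$ at time $S_j+x_{j+1}+b+1$.

- Commodity 2 goes directly to $v_{\ell_{j+1}}$ and arrives at time $S_{j+1}+x_{j+1}$.
- Commodity 1 spends $m+b-x_{j+1}$ in the first chain and meets commodity 3. The two reach $z_{\ell_{j+1}}$ at time $S_{j+1}-m$. Commodity 1 then spends $m+x_{j+1}$ in the second chain and rejoins commodity 2.

After $R$ steps, commodities 1 and 2 are at $v_{\ell_f}$ at time $S_R$, and they reach $d$ at time $T$. This solution is tight.

**From a tight solution to a run.** In a tight solution, a commodity uses only arcs whose crew contains it. So commodity 3 is at a $y$-node only at times congruent to $S_0+2b+m+1$ modulo $\Pi$.

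The route of commodity 2 spells a sequence of transitions from $\ell_0$ to $\ell_f$, say of length $R'$. Let $x_j$ be the sum of the first $j$ updates. After $j$ transitions, commodity 2 is at a $v$-node at time $S_j+x_j$.

We show by induction that $0\le x_j\le b$. If this holds for $j<R'$, then $-b\le x_{j+1}\le2b$. Commodity 1 accompanies commodity 2 on the transition arc. It must then traverse the first chain, in time $m+\theta$ for some $0\le\theta\le b$, and leave the $y$-node at once with commodity 3. Hence

$$x_{j+1}+\theta-b\equiv0\pmod\Pi .$$

The left side has absolute value at most $2b<\Pi$. Thus $x_{j+1}=b-\theta\in[0,b]$, and the transitions form a run.

Finally, commodity 2 is not held at $d$, so $S_{R'}+x_{R'}+1=T$. Then $x_{R'}$ is a multiple of $\Pi$ in $[0,b]$, and so it is 0. □

### EC.1.5. Proof of Lemma 2

Suppose all constraints hold. For each $\varphi$, the circuit for the actual restriction $\alpha$ of $x$ accepts $E(s)$, and we choose its auxiliary bits by Fact 2. Checks with any other $\alpha$ pass automatically.

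For the second claim, let $s\ne s'$ be rounds. The number $|s-s'|$ is below $2^\nu$, so it has fewer than $\nu$ prime divisors. Thus $E(s)$ and $E(s')$ differ in more than half of their blocks, and two distinct blocks differ in half of their positions. Also, at least half of the bits of $E(s)$ are zero.

Now let $\varphi$ be violated and let $\alpha$ be the actual restriction of $x$. Then $E(s)$ has relative distance at least $1/4$ from every word accepted by the corresponding circuit. By Fact 2, a fraction at least $\rho/4$ of that circuit's checks fail. Given $\varphi$, this $\alpha$ is drawn with probability at least $2^{-\kappa}$. □

### EC.1.6. Proof of Lemma 3

In round $s$, set the $x$-variables of every copy by the winning policy applied to that copy's bits $r_\ell(s)$. Set the auxiliary bits by Lemma 2. Each commodity $k$ takes the restriction of this assignment, with residue $s\bmod M_k$, as its state in round $s$. This state is valid.

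The members of each meeting agree on all common variables, so they share one truck arc. The charges $\omega_\mu$ therefore total 1 per round, and $R$ in all.

The value of $x_\ell$ depends only on $s_1,\dots,s_{\ell-1}$, so it changes at most $B^{\ell-1}$ times. The switching costs are thus at most $R/(gQ|\mathcal K|)$ per variable of each commodity, and at most $R$ in all.

Nothing is held, and each commodity uses $T$ arcs. The charges $\varepsilon_0$ total at most $2\varepsilon_0|\mathcal K|T=R$. □

### EC.1.7. Proof of Lemma 4

Suppose that $\Phi$ is a NO instance and that some integer-time solution costs at most $\Gamma R$. Since $P>\Gamma R$, nothing is held and only permitted arcs are used. Each commodity $k$ therefore makes exactly $R$ passes through the meetings. Throughout pass $s$ it has one valid state, with residue $s\bmod M_k$. All logarithms below are to base 2.

**Step 1: the $x$-variables change slowly.** The *$\ell$-cell* of $s$ is the set of rounds with the same values of $s_1,\dots,s_{\ell-1}$ and $\lfloor s_\ell/2\rfloor$. It is an interval of

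$$2B^{N-\ell}=2gQ|\mathcal K|\beta_\ell/B$$

rounds. If $x_\ell$ is a variable of $k$, its *frozen value* for $k$ in round $s$ is the value that $k$ gives it in the first round of the $\ell$-cell of $s$.

Call $s$ *clean* if all frozen values of all commodities equal the current values. One switch of $x_\ell$ costs $\beta_\ell$ and spoils at most one $\ell$-cell. So the fraction $\eta$ of unclean rounds is at most $2gQ|\mathcal K|\Gamma/B$. Since $|\mathcal K|$ is polynomial in $n$ and $B=2^n$, we have $\eta\le1/g$ for large $n$.

**Step 2: low cost implies low entropy.** Let $s$ be a uniform round, independent of the pair $(k,V)$ of §5.3. Define:

- $A_j$ as the value that $k$ gives to $V_j$ in round $s$, with $A_j=0$ if $V_j=\bot$;
- $\bar A_j$ as the frozen value of $V_j$ for $k$ if $V_j$ is an $x$-variable, and $\bar A_j=0$ otherwise;
- $L_j=(A_j,\bar A_j)$.

Fix $s$ and $V$, and let $p$ be the conditional law of $A=(A_1,\dots,A_g)$. The members of a random meeting with this $V$ produce $g$ independent samples from $p$. Members with different samples must use different truck arcs.

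Call $\xi\in\{0,1\}^g$ *light* if $p_\xi<1/g$, and let $\theta$ be the total probability of the light values. At most $g$ values are not light, so

$$H(p)\le1+\log g+\theta g .$$

A light $\xi$ is sampled at least once with probability at least $gp_\xi-\binom g2p_\xi^2\ge gp_\xi/2$. The expected number of distinct samples is therefore at least

$$\theta g/2\ge\big(H(p)-1-\log g\big)/2 .$$

The charges $\omega_\mu$ in round $s$ equal the expected number of truck arcs used by a random meeting. Averaging over $s$ and $V$, and using the cost bound $\Gamma R$, gives

$$H(A\mid s,V)\le2\Gamma+1+\log g .$$

In a clean round, $\bar A$ is determined by $V$ and $A$. Hence $H(\bar A\mid s,V,A)\le\eta g\le1$, and

$$H(L\mid s,V)\le\Lambda:=2\Gamma+2+\log g. \tag{EC.1}$$

**Step 3: choosing one copy.** Let $V_{-j}$ denote $V$ without its $j$th coordinate. Put $Y_j=(V_{-j},L_{<j})$ and $\bar Y_j=(V_{-j},\bar A_{<j})$. Both are functions of $(s,k,V_{-j})$, and $Y_j$ determines $\bar Y_j$. Define

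$$a_j=H(A_j\mid s,V_j,Y_j),\qquad b_j=H(\bar A_j\mid s,V_j,\bar Y_j),\qquad i_j=I(\chi_j;Y_j\mid s).$$

The chain rule and (EC.1) give $\sum_ja_j\le\Lambda$ and $\sum_jb_j\le\Lambda$.

Since $\chi_j$ is independent of $(s,V_{-j})$, we have $i_j=I(\chi_j;L_{<j}\mid s,V_{-j})$. The event $V_j=\bot$ has probability $1/2$ and is independent of $(s,k,V_{-j})$. Therefore

$$i_j\le2I(\chi_j;L_{<j}\mid s,V)\le2I(\chi_j;L\mid s,V).$$

The checks $\chi_1,\dots,\chi_g$ are independent given $(s,V)$, so

$$\sum_ji_j\le2I(k;L\mid s,V)\le2\Lambda .$$

Fix a copy $j$ with $a_j+b_j+i_j\le\varepsilon:=4\Lambda/g$.

**Step 4: decoding an assignment.** Define an assignment $X=X(s,Y_j)$ to the variables of copy $j$.

- An auxiliary variable $v$ receives the most likely value of $A_j$ given $s$, $V_j=v$ and $Y_j$.
- An $x$-variable $v$ receives the most likely value of $\bar A_j$ given $s$, $V_j=v$ and $\bar Y_j$.

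In case of a tie or a conditioning event of probability zero, use the value 0.

The most likely value of a bit is wrong with probability at most the entropy of that bit. Hence

$$\Pr[V_j\ne\bot\text{ and }X(V_j)\ne A_j]\le a_j+b_j+\eta\le\varepsilon+1/g .$$

Given $(s,k,V_{-j})$, the assignment $X$ is fixed, and $V_j$ equals each variable of $\chi_j$ with probability $1/(2Q)$. So $X$ disagrees with the state of $k$ on some variable of $\chi_j$ with probability at most $2Q(\varepsilon+1/g)$. That state is valid, so the same bound holds for the probability that $X$ fails $\chi_j$ in round $s$.

Let $\chi'$ be drawn from $\pi_j$, independently of everything else. By Pinsker's inequality, the laws of $(s,Y_j,\chi_j)$ and $(s,Y_j,\chi')$ are within total variation distance $\sqrt{i_j}\le\sqrt\varepsilon$. Thus

$$\Pr[X\text{ fails }\chi'\text{ in round }s]\le2Q(\varepsilon+1/g)+\sqrt\varepsilon. \tag{EC.2}$$

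**Step 5: the decoded $x$-values form a policy.** Let $\mathcal G$ consist of:

- $k$ and $V_{-j}$;
- the digits $s_\ell$ for $\ell\le(j-1)n$;
- the numbers $\lfloor s_\ell/2\rfloor$ for the indices $\ell$ of copy $j$.

The frozen values in copies before $j$ depend only on $k$ and the digits of those copies. So $\mathcal G$ determines $\bar Y_j$. Given $\mathcal G$, the bits $r_\ell(s)$ of copy $j$ are independent and uniform.

Consider $x_\ell$ in copy $j$. Its decoding rule in round $s$ is computed from the joint law of $\bar Y_j$ and the frozen value of $x_\ell$, given $V_j=x_\ell$. Both quantities are functions of $(k,V)$ and the $\ell$-cell of $s$. So the rule depends on $s$ only through this cell, and $X(x_\ell)$ is a function of the cell and $\bar Y_j$.

Given $\mathcal G$, the cell is determined by the bits $r_{\ell'}(s)$ of copy $j$ with $\ell'<\ell$. Hence, for each value of $\mathcal G$, the $x$-part of $X$ is a policy for copy $j$.

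Since $\Phi$ is a NO instance, the expected fraction of constraints that this policy violates is at least $\delta$. Lemma 2 holds for all auxiliary values, so it gives

$$\Pr[X\text{ fails }\chi'\text{ in round }s]\ge\delta_0\delta .$$

The constants $Q$, $\delta_0$ and $\delta$ are absolute, while $\varepsilon=4(6\gamma+2+\log g)/g$ tends to 0 as $g$ grows. For a large enough $g$, depending only on $\gamma$, this contradicts (EC.2). □

### EC.1.8. Proof of Corollary 1

Use the instances of Theorem 3, or those of Theorem 2 when $\gamma=1$. Deciding whether a MIP has a feasible solution of value at most $Z$ is in NP.

In (i), the MIP value is at most $Z$ when $\mathrm{OPT}\le Z$, and it exceeds $Z$ when $\mathrm{OPT}>\gamma Z$. This puts a PSPACE-hard problem in NP.

In (ii), suppose the polynomial bound exists. Then $\mathrm{OPT}>\gamma Z$ holds, on these instances, exactly when some $\mathcal T$ of polynomial length gives a MIP with no solution of value at most $Z$. This is a $\Sigma_2^p$ condition. Since PSPACE is closed under complement, $\Sigma_2^p=\mathrm{PSPACE}$. □

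### EC.1.9. Proof of Corollary 2

Start from an instance of Theorem 2 or 3 with threshold $Z$. Its destination $d$ has no leaving arc. Let $q_0$ be its total demand plus one, and modify it as follows.

- Add a node $d'$ with zero holding rates.
- Add an arc $(d,d')$ with travel time 1, capacity $q_0$, flow cost 1 and fixed cost $F$.
- Add a commodity of unit demand that becomes available at $d$ at time $T$.
- Give all commodities destination $d'$ and deadline $T+1$.

The new commodity must leave $d$ at time $T$. Solutions in which all commodities do so correspond to solutions of the original instance, at an extra cost of $F+q_0$. Every other solution has at least two dispatches on $(d,d')$. The new optimum $\mathrm{OPT}'$ therefore satisfies

$$\min\{\mathrm{OPT},F\}+F+q_0\le\mathrm{OPT}'\le\mathrm{OPT}+F+q_0 .$$

For Theorem 2, take $F=Z+1$. Then $\mathrm{OPT}'\le Z+F+q_0$ if and only if $\mathrm{OPT}\le Z$. This gives hardness for four commodities, and membership follows from Proposition 1.

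For Theorem 3, take $F=\gamma Z$, and note that $Z=3R\ge q_0$ for large $n$. The YES case gives $\mathrm{OPT}'\le(\gamma+2)Z$, and the NO case gives $\mathrm{OPT}'>2\gamma Z$. The ratio $2\gamma/(\gamma+2)$ tends to 2 as $\gamma$ grows. □
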